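# Spurious Cycles of Extragradient-Type Methods with Constant Stepsizes for Strongly Accretive Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the extragradient method solves every strongly monotone $L$-Lipschitz equation with one stepsize that depends only on $L$. We show that in general normed spaces no consistent explicit linear method with constant coefficients and finite memory has this property. For any constant stepsize, such a method either fails on a scalar linear equation or has an attracting nonconstant cycle on a smooth, strongly accretive, $L$-Lipschitz equation in a finite dimensional space. The norm can be arbitrarily close to the maximum norm. Consequently, for convergent stepsize sequences, Khanh's conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ are necessary and sufficient for the extragradient method to solve all strongly accretive $L$-Lipschitz equations in Banach spaces. For explicit $s$-stage Runge–Kutta methods with nodes in $[0,1]$ and a tuned constant stepsize, the best exponent of the condition number in the iteration count lies between $1+1/(32s)$ and $1+1/s$.

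**Mathematics Subject Classification (2020).** 47H06, 47J25, 65J15, 65L20.

**Key Words.** Extragradient method, strongly accretive operator, diminishing stepsizes, general linear method, spurious cycle.

## 1 Introduction

The equation $F(u)=0$ is the unconstrained case of a variational inequality. Suppose that $F$ acts on a Hilbert space, is $L$-Lipschitz, and is strongly monotone with modulus $\gamma$. The forward iteration $u\mapsto u-\alpha F(u)$ then needs, in general, a stepsize that depends on $\gamma$. Korpelevich's extragradient method (EGM) [2] removes this dependence. It converges for every $\alpha\in(0,1/L)$, and for $\alpha=1/(2L)$ it halves the error in $O(L/\gamma)$ iterations (see [3]). The methods of Popov [4] and Malitsky [5] also converge with stepsizes determined by $L$ alone.

Khanh [1] proved that the EGM converges, even for strongly pseudomonotone variational inequalities, if

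$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad \alpha_k\to0. \tag{1}$$

The purpose of (1) there is to avoid knowing $L$. The example given for the necessity of $\alpha_k\to0$ [1, Example 4.2] uses the critical stepsize $1/L$, and it disappears for every smaller constant stepsize.

In a Banach space $X$, the counterpart of a strongly monotone self-map is a strongly accretive map $F:X\to X$. For Lipschitz maps this means that the flow of $\dot u=-F(u)$ contracts distances exponentially. The forward iteration converges under (1), or with a small stepsize depending on $\gamma$ [6]. For weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$, it converges with a stepsize depending only on $L$ [7]. Thus the Euclidean norm and these two extreme norms each admit a method that ignores $\gamma$. It is natural to ask for one that works in every norm, perhaps with more stages, more memory or a smaller stepsize. The classical results of Spijker [8] and Kraaijevanger [9] describe which discretizations remain contractive in arbitrary norms, but loss of contractivity does not by itself prevent convergence.

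This paper answers the question negatively for all consistent explicit linear methods with constant coefficients and finite memory (Theorem 3.2). It follows that, among convergent stepsize sequences, (1) is exactly what the EGM needs in Banach spaces, even when $L$ is known (Theorem 4.2). If a constant stepsize is allowed to depend on $\gamma$, each strongly stable method of this class loses a positive power of $L/\gamma$ against the Hilbert space rate (Theorem 4.4).

The counterexample is a feedback loop made of a nonexpansive map and a linear filter with a nonnegative kernel. In continuous time the filter averages its input, so the loop cannot expand distances. An explicit method sees only finitely many Taylor coefficients of the kernel in finitely many steps, so its response to a jump can have the wrong sign. We use this small effect to lengthen all chords of a large circle at once.

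Several ingredients have precedents. Loss of positivity under discretization was studied by Bolley and Crouzeix [10]. Cycles were used against the heavy-ball method in [11], and cycles on a circle were combined with interpolation in [12]. Our renorming uses the device of Rota and Strang [13].

Section 2 collects the preliminaries and constructs the norm. Section 3 describes the class of methods and proves the main theorem. Section 4 derives the consequences for stepsizes and complexity.

## 2 Preliminaries

Let $X$ be a real Banach space with norm $\|\cdot\|$. On coordinate spaces, $|\cdot|$ denotes the maximum norm.

**Definition 2.1** A map $F:X\to X$ is called

(a) *accretive* if $\|u-v\|\le\|u-v+\tau(F(u)-F(v))\|$ for all $u,v\in X$ and $\tau>0$;

(b) *strongly accretive* with modulus $\gamma>0$ if $F-\gamma I$ is accretive.

In a Hilbert space these notions are monotonicity and strong monotonicity.

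**Proposition 2.2**

(a) *Let $F$ be $L$-Lipschitz and strongly accretive with modulus $\gamma$, and let $0<\alpha<1/L$. Then $J_\alpha=(I+\alpha F)^{-1}$ is defined on $X$ and is $(1+\alpha\gamma)^{-1}$-Lipschitz. The map $F$ has a unique zero $u^*$.*

(b) (McShane [14]) *A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space.*

In (a), $J_\alpha x$ is the fixed point of the contraction $y\mapsto x-\alpha F(y)$. Definition 2.1 gives the Lipschitz bound, and $u^*$ is the fixed point of $J_\alpha$.

For $r\ge1$, let $E_r(\tau)=e^{-\tau}\tau^{r-1}/(r-1)!$. This is a probability density on $[0,\infty)$, and

$$\overline E_r(\tau):=\int_\tau^\infty E_r=E_1(\tau)+\dots+E_r(\tau).$$

**Definition 2.3** Let $0<\varepsilon<1$. A vector $b\in\mathbb R^n$ is *$\varepsilon$-admissible* if

$$\sum_{r=1}^n b_r=1,\qquad \sum_{r=1}^n|b_r|\le1+\varepsilon,\qquad h_b:=\sum_{r=1}^n b_rE_r\ge(1-\varepsilon)E_n\ \text{ on }[0,\infty).$$

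An admissible vector may have negative entries, although $h_b$ is a probability density.

Let $\Gamma$ be a finite set and let $b^p$, $p\in\Gamma$, be $\varepsilon$-admissible. For $x=(x_1,\dots,x_n)\in(\mathbb R^\Gamma)^n$ and a map $N:\mathbb R^\Gamma\to\mathbb R^\Gamma$, put

$$(Qx)^p=\sum_{r=1}^n b^p_rx^p_r,\qquad T_N(x)=\big(N(Qx),x_1,\dots,x_{n-1}\big). \tag{2}$$

**Proposition 2.4** *There is a norm on $(\mathbb R^\Gamma)^n$ satisfying*

$$|x|\le\|x\|\le\frac{1+\varepsilon}{1-\varepsilon}\,|x| \tag{3}$$

*for which $I-T_N$ is accretive whenever $N$ is nonexpansive in the maximum norm.*

**Proof.** Put $\omega=(1+\varepsilon)/(1-\varepsilon)$. For a linear map $K$ on $\mathbb R^\Gamma$ that is nonexpansive in the maximum norm, put $G_K=I-T_K$. Consider a solution of $\dot x=-G_{K(\tau)}x$, where $K(\tau)$ is piecewise constant. Writing $v(\tau)=K(\tau)Qx(\tau)$, we have

$$x_r(\tau)=\sum_{l=1}^rE_l(\tau)x_{r-l+1}(0)+\int_0^\tau E_r(\tau-\tau')v(\tau')\,d\tau'. \tag{4}$$

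The sum in (4) has maximum norm at most $\overline E_r(\tau)|x(0)|\le\overline E_n(\tau)|x(0)|$.

Let $Y$ be the maximum of $|Qx|$ on an interval $[0,\tau_1]$. Suppose that it is attained at time $\tau$ in coordinate $p$, and put

$$H=\int_\tau^\infty h_{b^p}\ge(1-\varepsilon)\overline E_n(\tau)>0.$$

Since $h_{b^p}$ is a probability density, (4) gives

$$Y\le(1+\varepsilon)\overline E_n(\tau)|x(0)|+(1-H)Y\le H\omega|x(0)|+(1-H)Y.$$

Hence $Y\le\omega|x(0)|$. Using (4) again, we obtain $|x(\tau)|\le\omega|x(0)|$ for all $\tau\ge0$.

Define $\|x\|=\sup_\Pi|\Pi x|$, where $\Pi$ runs over all finite products of the maps $e^{-\tau G_K}$ with $\tau\ge0$. This norm satisfies (3), and every $e^{-\tau G_K}$ is nonexpansive for it. So is

$$(I+\tau G_K)^{-1}=\int_0^\infty e^{-\tau'}e^{-\tau'\tau G_K}\,d\tau'.$$

Thus every $G_K$ is accretive.

Finally, let $x,x'$ be given. Since $|N(Qx)-N(Qx')|\le|Qx-Qx'|$, there is a nonexpansive linear map $K$ of rank at most one that sends $Qx-Qx'$ to $N(Qx)-N(Qx')$. Then $(I-T_N)(x)-(I-T_N)(x')=G_K(x-x')$, which proves the assertion. $\Box$

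## 3 Explicit Methods with a Constant Stepsize

We consider explicit general linear methods in the sense of Butcher [15]. Such a method stores $m$ vectors and evaluates $F$ at $s$ trial points per iteration. It is given by real matrices $A,B,C,D$ of sizes $m\times m$, $m\times s$, $s\times m$ and $s\times s$, where $D$ is strictly lower triangular.

**Algorithm 3.1**

*Data:* An initial state $z^0\in X^m$ and stepsizes $\alpha_k>0$.

*Step 0:* Put $k=0$.

*Step 1:* With $F$ acting componentwise, compute the trial points $U^k\in X^s$ and the next state from

$$U^k=Cz^k-\alpha_kD\,F(U^k),\qquad z^{k+1}=Az^k-\alpha_kB\,F(U^k). \tag{5}$$

*Step 2:* Increase $k$ by one and return to Step 1.

We always assume that the method is *consistent*: there are $e,g\in\mathbb R^m$ with

$$Ae=e,\qquad Ce=\mathbf 1,\qquad Ag+B\mathbf 1=g+e. \tag{6}$$

The *nodes* are the entries $t_1,\dots,t_s$ of $Cg+D\mathbf 1$. After adding a multiple of $e$ to $g$, we may suppose that they lie in $[0,w]$ for a positive integer $w$. The method *solves* $F(u)=0$ if $z^k\to(e_1u^*,\dots,e_mu^*)$ for every initial state.

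The case $m=1$, $A=1$, $C=\mathbf 1$ gives the explicit Runge–Kutta methods. Among them is the *$s$-stage EGM*

$$U^k_1=z^k,\qquad U^k_{i}=z^k-\alpha_kF(U^k_{i-1})\ \ (2\le i\le s),\qquad z^{k+1}=z^k-\alpha_kF(U^k_s). \tag{7}$$

For $s=2$ this is the unconstrained method of [1, 2]. The methods of [4, 5] have $m=2$ and $s=1$. Fixed inertial terms and periodic stepsize patterns can also be written in the form (5), after normalizing the stepsize.

On the scalar equation $F(u)=au$ with $\alpha_k=\alpha$, the method reads $z^{k+1}=M_{\alpha a}z^k$, where

$$M_\lambda=A-\lambda B(I+\lambda D)^{-1}C.$$

It solves this equation exactly when $M_{\alpha a}$ has spectral radius less than $1$.

**Theorem 3.2** *Let $\alpha,L>0$ and $0<\varepsilon\le1/10$. Suppose that Algorithm 3.1 with $\alpha_k=\alpha$ solves the scalar equation $(L/3)u=0$. Then there exist a dimension $d$, a norm on $\mathbb R^d$ satisfying (3), and a $C^\infty$ map $F:\mathbb R^d\to\mathbb R^d$ with the following properties.*

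(a) *$F$ is $L$-Lipschitz and strongly accretive for this norm.*

(b) *The algorithm has a nonconstant periodic orbit that attracts all nearby states.*

*In particular, no consistent method (5) with a constant stepsize solves all $L$-Lipschitz strongly accretive equations in finite dimensional normed spaces.*

For the rest of this section, put $a=L/3$ and $\lambda=\alpha a$. By hypothesis, $M_\lambda$ has spectral radius less than $1$.

We first describe the response of the method to an input. Let $k$ run over $\mathbb Z$. Give the $i$-th trial point of iteration $k$ the index $j=ks+i$ and the *time* $t_j=k+t_i$. Times need not increase with $j$, and different indices may have the same time.

Let $v=(v_j)_{j\in\mathbb Z}$ be a real sequence of polynomial growth. Run the method on $\mathbb R$, using $\xi\mapsto a(\xi-v_j)$ in place of $F$ at the $j$-th trial point. With $V^k=(v_{ks+1},\dots,v_{ks+s})$, this gives

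$$z^{k+1}=M_\lambda z^k+\lambda B(I+\lambda D)^{-1}V^k,\qquad U^k=(I+\lambda D)^{-1}(Cz^k+\lambda DV^k). \tag{8}$$

This recursion has a unique solution of polynomial growth on $\mathbb Z$. Denote its sequence of trial points by $Rv$. Then

$$(Rv)_j=\sum_{i<j}R_{ji}v_i,\qquad R_{j+s,i+s}=R_{ji},$$

and $R_{ji}$ decays exponentially in $j-i$. Each power $R^r$, $r\ge1$, has the same properties, and

$$(R^r)_{ji}=0\quad\text{if } j-i<r. \tag{9}$$

Property (9) is where explicitness enters.

By (6), the constant state $e$ solves (8) for the input $\mathbf 1$. The states $g+ke$ solve it for the input $t+\lambda^{-1}\mathbf 1$, with trial points $t=(t_j)$. Therefore

$$R\mathbf 1=\mathbf 1,\qquad Rt=t-\lambda^{-1}\mathbf 1. \tag{10}$$

For $\theta\in\mathbb R$, define the jump input $\chi^\theta$ by $\chi^\theta_j=1$ if $t_j\ge\theta$ and $\chi^\theta_j=0$ otherwise. Put

$$n=s(4m+2w+2),\qquad R_b=\sum_{r=1}^nb_rR^r\quad(b\in\mathbb R^n).$$

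The next lemma says that, between any two prescribed times, some admissible filter moves down in response to an upward jump.

**Lemma 3.3** *There exist $\beta>0$ and a finite set of $\varepsilon$-admissible vectors in $\mathbb R^n$ with the following property. Whenever $t_j>t_{j'}$, there are a vector $b$ in this set and $\theta\in\mathbb R$ such that*

$$(R_b\chi^\theta)_j-(R_b\chi^\theta)_{j'}\le-\beta. \tag{11}$$

**Proof.** Let $j,j'$ belong to iterations $k,k'$. Then $k'<k+w$. Put $\varphi_j(\theta)=(R^2\chi^\theta)_j$. We first find $\theta$ with $\varphi_j(\theta)\ne\varphi_{j'}(\theta)$.

By (10), $\varphi_j(\theta)\to1$ as $\theta\to-\infty$. Also $\varphi_j(\theta-l)=(R^2\chi^\theta)_{j+ls}$ for $l\in\mathbb Z$. If $\theta\le k$, the input $\chi^\theta$ is constant from iteration $k$ on. From then on, the two copies of (8) that compute $R^2\chi^\theta$ form an autonomous affine recursion. Hence, for $\theta\le k$, the sequence $(\varphi_j(\theta-l))_{l\ge0}$ satisfies the linear recurrence with characteristic polynomial $(x-1)\det(xI-M_\lambda)^2$. This recurrence has order $2m+1$ and does not depend on $j$ or $\theta$.

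*Case 1: $k'<k-2m-w$.* The numbers $\varphi_j(k),\dots,\varphi_j(k-2m)$ cannot all vanish, because the recurrence would then contradict $\varphi_j(-\infty)=1$. Choose $\theta\in\{k-2m,\dots,k\}$, independently of $j'$, with $\varphi_j(\theta)\ne0$. Since $\theta>k'+w$, we have $(R^r\chi^\theta)_{j'}=0$ for every $r$.

*Case 2: $|k-k'|\le2m+w$.* Put $k_0=\min\{k,k'\}$. We have $t_i=\int_{\mathbb R}(\chi_i^\theta-1_{\{\theta\le0\}})\,d\theta$, so Fubini's theorem and (10) give

$$\int_{\mathbb R}(\varphi_j-\varphi_{j'})\,d\theta=(R^2t)_j-(R^2t)_{j'}=t_j-t_{j'}>0.$$

If $\varphi_j-\varphi_{j'}$ vanished on $[k_0-2m-1,\infty)$, the recurrence would make it vanish everywhere. So we can choose $\theta\ge k_0-2m-1$ with $\varphi_j(\theta)\ne\varphi_{j'}(\theta)$.

In both cases, put

$$d_r=(R^r\chi^\theta)_j-(R^r\chi^\theta)_{j'}\qquad(r\ge1). \tag{12}$$

Then $d_2\ne0$. Every index $i$ with $\chi^\theta_i=1$ belongs to an iteration numbered at least $\theta-w$, so

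$$\max\{j,j'\}-i<n. \tag{13}$$

By (9), $d_r=0$ for $r\ge n$. We make the choices above compatible with the shift $(j,j',\theta)\mapsto(j+s,j'+s,\theta+1)$. Then only finitely many sequences $(d_r)$ occur.

Fix one of them, and let $r\in[2,n-1]$ be the largest index with $d_r\ne0$. Put $\zeta=d_r/(1+|d_{r-1}|)$. Define $b'\in\mathbb R^n$ by

$$b'_{r-1}=\zeta^2,\qquad b'_r=-2(r-1)\zeta,\qquad b'_{r+1}=r(r-1),$$

with all other entries zero. Then

$$\sum_lb'_lE_l(\tau)=\frac{e^{-\tau}\tau^{r-2}(\tau-\zeta)^2}{(r-2)!}\ge0,$$

and integration shows that $\sum_l b'_l\ge0$. On the other hand,

$$\sum_lb'_ld_l=\zeta^2d_{r-1}-2(r-1)\zeta d_r\le-\frac{d_r^2}{1+|d_{r-1}|}. \tag{14}$$

Choose $\eta>0$ with $\eta\sum_l|b'_l|\le\varepsilon$, and set

$$b=\eta b'+\Big(1-\eta\sum_lb'_l\Big)(0,\dots,0,1).$$

This vector is $\varepsilon$-admissible. Since $d_n=0$, the left side of (11) equals $\eta\sum_lb'_ld_l<0$. A common $\beta$ exists because there are finitely many cases. $\Box$

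**Proof of Theorem 3.2.** The set of times is a finite union of cosets of $\mathbb Z$. Let $\delta\in(0,1]$ be the least distance between two of its points. For a large integer $P$, put

$$\rho(\tau,\tau')=\frac P\pi\Big|\sin\frac{\pi(\tau-\tau')}P\Big|.$$

This is the chord metric on the circle $\mathbb R/P\mathbb Z$. For times that are not congruent modulo $P$, it is at least $2\delta/\pi$. Define the finite set

$$\Gamma=\{(j,j'):\ 1\le j\le sP,\ \ 0<t_j-t_{j'}\le P/2\}.$$

All constants implied by $O(\cdot)$ in this proof are independent of $P$ and of the pair.

*Step 1: An input that stretches one chord.* Fix $p=(j,j')\in\Gamma$, and take $b=b^p$ and $\theta$ from Lemma 3.3. By (10),

$$R_b\mathbf 1=\mathbf 1,\qquad R_bt=t-\ell\mathbf 1,\qquad\text{where }\ \ell=\lambda^{-1}\sum_r rb_r.$$

We may suppose that $P\ge30|\ell|$ for each of the finitely many vectors $b$. Put $\mu=(t_j+t_{j'})/2$ and

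$$f_0(\tau)=\frac P{2\pi}\sin\frac{2\pi(\tau-\mu+\ell)}P,\qquad f_1(\tau)=f_0(\tau)-\frac\delta4\,1_{\{\tau\ge\theta\}}.$$

Let $W=[t_{j'}-P/20,\ t_j+P/20]$, an interval of length less than $P$. For two times $\tau<\tau'$ in $W$,

$$f_0(\tau')-f_0(\tau)=\rho(\tau,\tau')\cos\psi,\qquad |\psi|\le2\pi\Big(\frac14+\frac1{20}+\frac1{30}\Big)=\frac{2\pi}3.$$

This difference lies in $[-\rho(\tau,\tau')/2,\ \rho(\tau,\tau')]$, and $\delta/4\le\rho(\tau,\tau')/2$. Hence $f_1$ is $1$-Lipschitz for $\rho$ on the times in $W$. By Proposition 2.2(b), its restriction to these times extends to a $P$-periodic function $f$ that is $1$-Lipschitz for $\rho$. Clearly $|f|\le P$. Put $v^p_i=f(t_i)$ for $i\in\mathbb Z$.

Since $|f_0''|\le2\pi/P$, Taylor's formula at $t_i-\ell$ gives

$$\Big|\sum_l(R_b)_{il}f_0(t_l)-f_0(t_i-\ell)\Big|\le\frac\pi P\sum_l|(R_b)_{il}|\,(t_l-t_i+\ell)^2=O(1/P). \tag{15}$$

The numbers $v_l^p$ and $f_1(t_l)$ agree when $t_l\in W$. So for $i\in\{j,j'\}$, exponential decay gives

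$$\Big|\sum_l(R_b)_{il}\big(v^p_l-f_1(t_l)\big)\Big|\le2P\sum_{|t_l-t_i|\ge P/20}|(R_b)_{il}|=O(1/P). \tag{16}$$

Moreover, $f_0(t_j-\ell)-f_0(t_{j'}-\ell)=\rho(t_j,t_{j'})$.

For $q\in(0,1)$, define

$$y^p=\sum_{r=1}^nb^p_r\,q^rR^rv^p.$$

This sequence differs from $R_bv^p$ by $O((1-q)P)$ in each entry. Combining (11), (15) and (16), we obtain

$$y^p_j-y^p_{j'}\ge\rho(t_j,t_{j'})+\frac{\delta\beta}4-O(1/P)-O\big((1-q)P\big). \tag{17}$$

Fix first $P$ and then $q$ so that the two error terms total at most $\delta\beta/8$. Put $\sigma=\delta\beta/32$.

*Step 2: Closing the loop.* Form the vectors $v_i=(v_i^p)_{p\in\Gamma}$ and $y_i=(y_i^p)_{p\in\Gamma}$. Both are $sP$-periodic in $i$. If $t_i\equiv t_{i'}\pmod P$, then $v_i=v_{i'}$. Otherwise, shifts of the indices by multiples of $sP$ and possibly an interchange bring $(i,i')$ into $\Gamma$. Then (17) yields

$$|v_i-v_{i'}|\le\rho(t_i,t_{i'})\le|y_i-y_{i'}|-4\sigma.$$

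Consequently, the map that equals $v_i$ on the closed maximum-norm ball of radius $2\sigma$ about $y_i$ is well defined and nonexpansive on the union of these balls.

Extend each of its coordinates by Proposition 2.2(b), and convolve with a smooth probability density supported in the ball of radius $\sigma$. We obtain a $C^\infty$ nonexpansive map $N$ on $\mathbb R^\Gamma$ with

$$N(y)=v_i\quad\text{whenever }|y-y_i|\le\sigma. \tag{18}$$

*Step 3: The operator.* Equip $X=(\mathbb R^\Gamma)^n$ with the norm of Proposition 2.4, and put

$$F=a(I-qT_N)=a(1-q)I+aq(I-T_N).$$

Then $F$ is smooth and strongly accretive with modulus

$$\gamma=a(1-q). \tag{19}$$

Its Lipschitz constant in the maximum norm is at most $a(2+\varepsilon)$. By (3), its Lipschitz constant in the new norm is at most $a(2+\varepsilon)(1+\varepsilon)/(1-\varepsilon)\le3a=L$. This proves (a).

*Step 4: The cycle.* Let $R$ act coordinatewise. Put $x_{i,r}=q^r(R^rv)_i$ for $0\le r\le n$, and $u_i=(x_{i,1},\dots,x_{i,n})\in X$. Then $Qu_i=y_i$, so $N(Qu_i)=v_i=x_{i,0}$. Therefore

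$$F(u_i)_r=a(x_{i,r}-qx_{i,r-1})\qquad(1\le r\le n).$$

The sequence $(x_{i,r})_i$ is the response of (8) to the input $(qx_{i,r-1})_i$. Hence the corresponding states form an orbit $(z^k)$ of (5) with trial points $u_i$. By uniqueness in (8), this orbit is $P$-periodic. It is not constant, because $y_{i+s}\ne y_i$.

By (18), $F$ is affine near each $u_i$. Its linear part there is $a(I-qS)$, where $Sx=(0,x_1,\dots,x_{n-1})$. Small deviations from the orbit therefore evolve under one fixed matrix, which is block triangular with diagonal blocks $M_\lambda$. Its spectral radius is less than $1$, which proves (b).

If the hypothesis of the theorem fails, the scalar equation itself proves the last assertion. $\Box$

## 4 Further Analysis

We first show that diminishing stepsizes remove the obstruction. The following estimate comes from viewing the EGM as a truncated fixed point iteration for the resolvent, as in Nemirovski [16].

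**Proposition 4.1** *Let $F$ be $L$-Lipschitz and strongly accretive with modulus $\gamma$ on a Banach space. If $(\alpha_kL)^s\le\gamma/(2L)$, then the $s$-stage EGM (7) satisfies*

$$\|z^{k+1}-u^*\|\le\Big(1-\frac{\gamma\alpha_k}4\Big)\|z^k-u^*\|. \tag{20}$$

**Proof.** Since $\gamma\le L$, we have $\alpha_k\gamma\le\alpha_kL<1$. Put $y=J_{\alpha_k}z^k$. The point $z^{k+1}$ is the $s$-th iterate, starting at $z^k$, of an $\alpha_kL$-contraction with fixed point $y$. As $z^k-y=\alpha_kF(y)$, we get

$$\|z^{k+1}-y\|\le(\alpha_kL)^s\|z^k-y\|\le(\alpha_kL)^{s+1}\|y-u^*\|\le\frac{\gamma\alpha_k}2\|y-u^*\|.$$

Proposition 2.2(a) now gives

$$\|z^{k+1}-u^*\|\le\frac{1+\gamma\alpha_k/2}{1+\gamma\alpha_k}\,\|z^k-u^*\|,$$

and (20) follows. $\Box$

**Theorem 4.2** *Let $L>0$ and $s\ge1$, and let $(\alpha_k)$ be a sequence of positive numbers with a finite limit. The following are equivalent for the $s$-stage EGM.*

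(a) *It solves every $L$-Lipschitz strongly accretive equation in every Banach space.*

(b) *It solves every such equation in every finite dimensional normed space.*

(c) *The stepsizes satisfy (1).*

**Proof.** Under (c), estimate (20) holds for all large $k$, which gives (a). Clearly (a) implies (b).

Suppose that (c) fails, and choose $L'\in(0,L]$ with $L'\sup_k\alpha_k\le1/2$. For the method (7),

$$M_\lambda=\sum_{i=0}^s(-\lambda)^i\in[1-\lambda,1)\qquad(0<\lambda<1).$$

If $\sum\alpha_k<\infty$, then $\prod_kM_{\alpha_kL'}>0$. So the method does not solve $L'u=0$; compare [1, Example 4.1].

Otherwise $\alpha_k\to\alpha>0$. Apply Theorem 3.2 with $\alpha$ and $L'$, and call the resulting cycle $(\hat z^k)$. Let $\Phi_h$ be the map given by one iteration with stepsize $h$. By Step 4 of the proof of that theorem, there is an equivalent norm in which the deviations from the cycle contract at each step. Take closed balls $B_k$ about $\hat z^k$ in this norm, with a common radius so small that they have no common point and $\Phi_\alpha$ maps $B_k$ into the interior of $B_{k+1}$.

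By compactness and periodicity, there is $k_0$ such that $\Phi_{\alpha_k}(B_k)\subset B_{k+1}$ for $k\ge k_0$. Each $\Phi_{\alpha_k}$ is bijective, because $\Phi_{\alpha_k}-I$ has Lipschitz constant at most $\sum_{i=1}^s2^{-i}<1$. We can therefore choose $z^0$ so that $z^{k_0}=\hat z^{k_0}$. Then $z^k\in B_k$ for all $k\ge k_0$, so $(z^k)$ does not converge. Thus (b) fails. $\Box$

Estimating the Lipschitz constant during the computation does not remove the cycle.

**Example 4.3** Consider the EGM with backtracking from a fixed trial stepsize $\alpha$. Suppose that a stepsize $h$ is accepted when

$$h\|F(u)-F(\bar u)\|\le\mu\|u-\bar u\|,\qquad\bar u=u-hF(u),$$

where $\mu\in(0,1)$. Apply Theorem 3.2 with $L=\mu/\alpha$. The first trial is always accepted, so the method follows the cycle. The same happens for the adaptive rule

$$\alpha_0=\alpha,\qquad\alpha_{k+1}=\min\Big\{\alpha_k,\ \frac{\mu\|u^k-\bar u^k\|}{\|F(u^k)-F(\bar u^k)\|}\Big\},$$

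where the quotient is read as $+\infty$ if its denominator vanishes.

Next we let a constant stepsize depend on the condition number $\kappa=L/\gamma$. Call a method *strongly stable* if $1$ is an algebraically simple eigenvalue of $A$ and all other eigenvalues have modulus less than $1$. All Runge–Kutta methods and the methods of [4, 5] are strongly stable.

**Theorem 4.4** *Let a consistent method (5) be strongly stable, and put $\nu=8s(2m+w+1)$. There are positive constants $c,c',\kappa_0$, depending only on the method, with the following properties.*

(a) *If $\alpha L\le c$, then Theorem 3.2 applies. For $\varepsilon=1/10$, its map $F$ can be chosen with modulus at least $cL(\alpha L)^\nu$.*

(b) *Let $\kappa=L/\gamma\ge\kappa_0$. Suppose that the method with constant stepsize $\alpha$ solves all $L$-Lipschitz strongly accretive equations with modulus $\gamma$ in finite dimensional normed spaces. Then $\alpha L\le c'\kappa^{-1/\nu}$. Its convergence factor on the scalar equation $\gamma u=0$, that is, the spectral radius of $M_{\alpha\gamma}$, is at least $1-2c'\kappa^{-1-1/\nu}$.*

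**Proof.** (a) We follow the constants of Section 3 as $\lambda\to0$. The constants $c_1,c_2,\dots$ and all implied constants now depend only on the method.

Let $\hat e^{\,T}A=\hat e^{\,T}$ and $\hat e^{\,T}e=1$. By (6), $\hat e^{\,T}BCe=1$. Hence $M_\lambda$ has a simple eigenvalue $1-\lambda+O(\lambda^2)$, and its other eigenvalues stay in a fixed disc of radius less than $1$. It follows that $\|M_\lambda^k\|=O(e^{-\lambda k/2})$ for small $\lambda$. By (8) and convolution,

$$|(R^r)_{ji}|\le c_1\lambda e^{-c_2\lambda(j-i)}\qquad(i<j,\ 1\le r\le n). \tag{21}$$

Choose the thresholds $\theta$ in Lemma 3.3 for one small value of $\lambda$, and keep them for all smaller values. Each new trial point raises the degree in $\lambda$ by at most one. So $(R^r)_{ji}$ is a polynomial in $\lambda$ of degree at most $j-i$. By (13), the numbers $d_r$ in (12) are polynomials of degree less than $n$, and $d_2$ is not the zero polynomial.

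Let $r$ be the largest index for which $d_r$ is not the zero polynomial. Then $|d_r(\lambda)|\ge c_3\lambda^{n-1}$ for small $\lambda$. The vectors $b'$ remain bounded, so $\eta$ can be fixed. By (14), we may take $\beta=c_4\lambda^{2n-2}$.

We have $\ell=O(1/\lambda)$. By (21), the right sides of (15) and (16) are $O(\lambda^{-2}P^{-1})$. The row sums of $|(R^r)_{ji}|$ are bounded, so the last error term in (17) is still $O((1-q)P)$. We may therefore take $P$ of order $\lambda^{-2n}$ and then $1-q$ of order $\lambda^{4n-2}$. Since $\nu=4n$, (19) proves (a).

(b) The coefficients of the characteristic polynomial of $M_\lambda$ are polynomials in $\lambda$. They are not all constant, because an eigenvalue moves near $\lambda=0$. Hence the spectral radius of $M_\lambda$ tends to infinity with $\lambda$. The method solves $Lu=0$, so $\alpha L\le c_5$.

If $\alpha L>c$, apply (a) with $c/\alpha$ in place of $L$. This gives an unsolved equation with modulus at least $c^{\nu+2}L/c_5$, which is impossible for large $\kappa$. Thus $\alpha L\le c$, and (a) forces $c(\alpha L)^\nu<1/\kappa$. This is the bound on $\alpha L$.

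Finally, for large $\kappa$ the matrix $M_{\alpha\gamma}$ has an eigenvalue at least $1-2\alpha\gamma$, which gives the bound on the convergence factor. $\Box$

For a Runge–Kutta method with nodes in $[0,1]$ we have $m=w=1$, so $\nu=32s$. By Theorem 4.4, such a method needs $\Omega(\kappa^{1+1/(32s)})$ iterations to halve the error in the worst case, whichever constant stepsize is chosen from $L$ and $\gamma$. By Proposition 4.1, the $s$-stage EGM with $\alpha L=(2\kappa)^{-1/s}$ needs $O(\kappa^{1+1/s})$ iterations. The best exponent in this class therefore exceeds the Hilbert space exponent $1$ by a quantity of exact order $1/s$.

The exact exponent of the EGM is not determined here. The dimension in Theorem 3.2 depends on the method and the stepsize, and we do not know whether one finite dimensional space can defeat the EGM for all stepsizes. The theorems also leave open what can be achieved with growing memory, or with stepsizes reduced in response to observed lack of progress.
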